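\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Comment}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sD}{\mathbb{D}}
\tcbset{colback=white!70!lightgray}

\title{On the Cost of Random Access\\ in Auto-Regressive Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auto-regressive decision trees (ARDTs) have been proposed as language models with very cheap inference. They are known to simulate Turing machines by rewriting the whole tape at every step. We determine what it costs them to run ordinary programs. Consider $n$ steps of a random-access machine with $O(\log n)$-bit words that must answer each input before it receives the next. Take sliding-window trees of size $s\ge n^{c_0}$, for a suitable constant $c_0$, and depth $\log^{100}n\le D\le n$, with freely chosen vocabulary and embedding. We prove that the optimal amortized number of generated tokens per step, for the hardest such machine, is
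\[
\Theta\left(1+\frac{\log n}{\log s}\cdot\log\frac{\log n}{\log D}\right).
\]
At polynomial size and polylogarithmic depth this is $\Theta(\log\log n)$. The trees that attain the bound are deterministic and meet it on every input; we obtain them by the probabilistic method. The lower bound already holds for deciding whether each token of a random stream has appeared before. When the whole input is given as a prompt, we prove only the upper bound.
\end{abstract}

\section{Introduction}

A language model that reasons with a chain-of-thought uses its own text as memory. This memory can be extended but never edited. To learn the current value of a variable, the model has to find the last place where that variable was written. Attention does this by comparing a query with every earlier position, which is a main reason why long generations are expensive.

Decision trees are a much cheaper kind of next-token predictor, since they follow a single path and inspect only the tokens on it. \citet{gan} put forward Auto-regressive Decision Trees (ARDTs) as language models, partly for this reason, and showed that they simulate automata, Turing machines and sparse circuits. Their simulation of a Turing machine with $M$ cells spends $O(M)$ tokens on each step. It leaves open whether the saving per token survives over a whole computation. A tree that cannot search its context must write an index into the context, and the index might cost as much as the search it replaces.

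We settle this question for programs that interact with a user. A deterministic tree of polynomial size and polylogarithmic depth can run $n$ steps of any word random-access machine (RAM) in $O(n\log\log n)$ tokens. The factor $\log\log n$ is necessary. It is one point on a trade-off between the three resources studied in \citep{gan}, namely size, depth and length, and we determine this trade-off up to constant factors for $s\ge n^{c_0}$ and $\log^{100}n\le D\le n$.

Our results, all for sliding-window trees with a freely chosen vocabulary and embedding, are as follows:
\begin{itemize}
\item In this range of $s$ and $D$, we simulate every word RAM with $O(1+\frac{\log n}{\log s}\log\frac{\log n}{\log D})$ tokens per step, amortized over $n$ steps. The tree never samples, and the bound holds for every input sequence.
\item We prove a matching lower bound for reporting repeated tokens as they arrive. It makes no assumption about what the chain-of-thought encodes.
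\item We deduce when the overhead can be constant. At polynomial size this takes depth $n^{\Omega(1)}$, and at polylogarithmic depth it takes size $n^{\Omega(\log\log n)}$. Both conditions are tight.
\end{itemize}

\section{Related Work}

\textbf{Simple Auto-Regressive Predictors.} \citet{malach} introduced length complexity and showed that linear next-token predictors are universal. Later work treats time-invariant linear thresholds and single neurons \citep{joshi,magen}. The ARDT constructions of \citet{gan} rest on functions of a few tokens at fixed offsets, and their tree for a Turing machine has constant size. Our trees are much larger, and what they have read decides where they look next.

\textbf{Simulating Algorithms with Transformers.} Transformers simulate Turing machines with one token per step \citep{merrill}. \citet{li} simulate word RAMs with $O(\log n)$ or $O(\log^2n)$ tokens per step, depending on the instruction set. Their discrete tokens come from a fixed alphabet, while ours carry at least $\log n$ bits, so the counts are not directly comparable. \citet{brosamle} gives simulations in both directions between word RAMs and Transformers with exact-match attention. In these works the architecture supplies the lookup of the latest write. We measure the cost of building that lookup out of text.

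\textbf{Dictionaries.} The closest constructions are the external-memory hash tables of \citet{ip} and \citet{conway}, whose insertion costs contain a $\log\log$ term. From them we take the idea of moving short pieces of hash values in place of keys. The ruler schedule for these pieces and the use of separate fingerprints at different levels come from \citep{conway}. Both structures are randomized, and both need a large rewritable cache to avoid a logarithmic term. Our tree is deterministic and has no cache. We also use path copying \citep{driscoll} and a halving argument for online matching \citep{musatov}. Deterministic dictionaries based on many hash choices appear in \citep{berger}.

\textbf{Lower Bounds for Data Structures.} We measure the information that crosses between intervals of time, following \citet{fs} and \citet{pd}. We also use the familiar observation that the queries which probe an interval form a filter for its keys. \citet{ip} prove a trade-off between insertions and queries in external memory, and their paper conjectures that the $\log\log$ term is necessary in that model. \citet{psw} prove a $\log\log n$ bound on the space per key of filters of unknown size. Our bound concerns a different resource: the information obtained from one-bit questions, which can be far smaller than the information in their addresses.

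\section{Theory}

Section~\ref{sec:setting} fixes the model. Section~\ref{sec:upper} states the simulation, and Section~\ref{sec:lower} proves that it is optimal. Logarithms are to base two.

\begin{remark}
Our results concern what trees can represent, and they are asymptotic, with large constants. They do not address training, or the variant with averaged embeddings used in the experiments of \citep{gan}.
\end{remark}

\subsection{Setting}\label{sec:setting}

We use the sliding-window model of \citep{gan}. There is a finite vocabulary $\sD$ and an embedding $\Psi:\sD\to\mathbb{R}^d$. An internal node of the tree looks at the token at a fixed distance from the end of the text, and compares one coordinate of its embedding with a threshold. Positions before the start hold a padding token. Each leaf names a token, which is appended to the text. The \emph{size} is the number of leaves, and the \emph{depth} is the length of the longest path from the root.

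The vocabulary, the embedding and the context length may be chosen with the tree. A node can therefore ask any yes/no question about one token, since we may give that question its own coordinate.

Fix an integer $\kappa\ge2$. A \emph{word} has $\kappa\lceil\log n\rceil$ bits. A \emph{RAM} has a one-word control state and a memory that maps words to words, initially all zero. In each step it receives an input word and computes an address from the input and its state. It reads that address, and from everything it has seen in this step it computes a new state, a new value for the address and an output word. All these functions are arbitrary. By enlarging $\kappa$, this covers any fixed number of registers and any instruction set.

\begin{tcolorbox}
\begin{definition}
Designate input and output tokens in $\sD$. In each of $n$ steps, a user appends an input token, and the tree generates until it emits an output token. The tree \emph{simulates a RAM online with overhead $\lambda$} if, on every sequence of $n$ inputs, it produces the outputs of the RAM and generates at most $\lambda n$ tokens in total.
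\end{definition}
\end{tcolorbox}

Let $\lambda^*(n,s,D)$ be the least $\lambda$ such that every RAM is simulated online with overhead $\lambda$ by some tree of size at most $s$ and depth at most $D$. Implicit constants may depend on $\kappa$.

\subsection{Simulating Random-Access Machines}\label{sec:upper}

\begin{tcolorbox}
\begin{theorem}\label{thm:upper}
There is a constant $c_0=c_0(\kappa)\ge1$ such that the following holds for all large $n$. If $s\ge n^{c_0}$ and $\log^{100}n\le D\le n$, then every RAM is simulated online by a deterministic ARDT of size at most $s$ and depth at most $D$, with overhead
\[
O\left(1+\frac{\log n}{\log s}\cdot\log\frac{\log n}{\log D}\right).
\]
The vocabulary size and the embedding dimension are at most $s$.
\end{theorem}
\end{tcolorbox}

The same tree can take its inputs from a prompt. This gives a bound on length complexity in the sense of \citep{gan}, that is, on the number of tokens generated up to the answer.

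\begin{tcolorbox}
\begin{corollary}\label{cor:prompt}
Suppose a RAM computes a one-word function of $m\le n$ input words in $n$ steps. This function is computed from a prompt by an ARDT of size $n^{O(1)}$ and depth $\log^{O(1)}n$, in length complexity $O(n\log\log n)$. For every fixed $\varepsilon>0$, size $n^{O(1)}$ and depth $n^\varepsilon$ give length complexity $O(n)$.
\end{corollary}
\end{tcolorbox}

In the first case the whole generation visits only $n\log^{O(1)}n$ nodes. So trees run every word-RAM algorithm with polylogarithmic loss in inference time.

In the proof, time is divided into nested blocks with $J=\Theta(\log n/\log D)$ levels. After each block the tree writes a table of the addresses used in it. Copying every address into every table would cost $J$ words per step. A table instead stores a short piece of a hash of each address. The pieces at successive levels have lengths $1,2,1,4,1,2,1,8,\dots$, in units of about $1/J$ of a word, and these sum to $O(\log J)$ words.

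A fixed hash function is defeated by some inputs. We therefore give each write many hash functions to choose from, and use the depth of the tree to inspect them all. An input can cause a few unlucky events, but each has such small probability that $O(\log n)$ input bits cause only $O(1)$ extra tokens on average. A union bound then yields one choice of hash functions that works for all inputs. Appendix~\ref{app:upper} gives the proof.

\subsection{Detecting Repeated Tokens}\label{sec:lower}

In \emph{repeat detection}, the inputs are keys $x_1,\dots,x_n\in U=\{0,\dots,n^2-1\}$, and output $t$ says whether $x_t\in\{x_1,\dots,x_{t-1}\}$. A RAM does this in one step per key: it reads address $x_t$ and writes $1$ there.

\begin{tcolorbox}
\begin{theorem}\label{thm:lower}
Let $n\ge4$ and $D\ge\log n$. Suppose an ARDT of size at most $s$ and depth at most $D$ solves repeat detection online on all inputs. If it generates $\lambda n$ tokens in expectation on independent uniform keys, then
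\[
\lambda\log s\ \ge\ \frac{\log n}{512}\left(\log\frac{\log n}{\log D}-38\right).
\]
\end{theorem}
\end{tcolorbox}

Since always $\lambda\ge1$, the two theorems determine the optimal overhead.

\begin{tcolorbox}
\begin{corollary}
For large $n$, $s\ge n^{c_0}$ and $\log^{100}n\le D\le n$,
\[
\lambda^*(n,s,D)=\Theta\left(1+\frac{\log n}{\log s}\cdot\log\frac{\log n}{\log D}\right).
\]
\end{corollary}
\end{tcolorbox}

\begin{remark}
An ensemble of sliding-window trees with sizes $s_i$ and depths $D_i$ is a tree of size $\prod s_i$ and depth $\sum D_i$, so Theorem~\ref{thm:lower} applies to it. The theorem also holds for trees that sample at their leaves and answer correctly with probability one. Fix coins that are correct on all inputs and give at most the average length. The generated token then depends on the leaf and on its place in the text, which is all that the proof uses.
\end{remark}

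The idea of the proof is as follows. A shallow tree can visit few blocks of the past, so what it has read from a block must confine the keys of that block to a small set. This can happen in two ways. The text of the block may already combine information from its sub-blocks, which took earlier reading. Otherwise the tree has to read about the sub-blocks separately, and it learns which key lies in which sub-block. A potential made of two entropies records the cost in either case. The loss is $\Omega(\log n)$ bits per step at each of $\log J$ ways of grouping the $J$ time scales.

The next lemma expresses this alternative. The keys of one sub-block are $X$, and the later keys of the block are $Y$. It is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
Let $X\in U^m$ and $Y\in U^N$ be independent and uniform. Let $\sigma$ be a function of $(X,Y)$, and $\tau$ a function of $\sigma$. Suppose that a set $G=G(\tau)\subseteq U^m$ always contains $X$, and that a set $A=A(\sigma)\subseteq U$ always contains every entry of $X$. Let $S$ and $S^+$ be the multisets of entries of $X$ and of $(X,Y)$, and let $\alpha=\E|A|/|U|$. Then for every $K\ge2$,
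\[
\E\log|G|-H(X\mid\sigma)+I(\sigma;S\mid S^+)\ \ge\ m\left((1-K^2\alpha)\log K-3-\frac{K(m+H(\tau))}{N}\right).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\log n/\log D>2^{38}$ and $\lambda\le\log^2n\le D^2$, since otherwise the claim is immediate from $s\ge2$. In particular $D>2^{38}$. Let $\Delta$ be the power of two in $[D^6,2D^6)$, let $\Lambda=\Delta^4$, and let $J$ be the largest power of two with $\Lambda^J\le n$. Keep only the first $n'\ge n/2$ steps, where $n'$ is a multiple of $\Lambda^J$. A \emph{block of level $j$} is an aligned interval of $\Lambda^j$ steps. For a block $B$, write $X_B$ for its keys, $S_B$ for their multiset and $X_{-B}$ for all other keys.

\medskip\noindent\textbf{Probes.}
\emph{Segment $t$} consists of the input and the generated tokens of step $t$. Let $T_t$ be its length. A \emph{probe} is the evaluation of a node on a token of an earlier segment. It is specified by that segment, the index of the token in it, and the node. The behavior of a step is determined by its key, the lengths of the earlier segments, and the answers to its probes.

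Let $s_v$ be the number of leaves below node $v$. A probe that moves from $v$ to its child $v'$ has \emph{price} $\log(s_v/s_{v'})$. The prices paid for one generated token sum to at most $\log s$. Averaged over the $n'$ steps:
\begin{itemize}
\item[(a)] the expected price is at most $2\lambda\log s$;
\item[(b)] the expected number of probes is at most $2\lambda D\le\Delta$;
\item[(c)] $H(T_t)$ is at most $1+2\log(2\lambda+2)\le\log\Delta$.
\end{itemize}
For (c), compare $T_t$ with the distribution $1/(k(k+1))$ on $k\ge1$ and apply Jensen's inequality.

A \emph{constraint} on a block lists the lengths of its segments and a set of probes into it, with answers. We can write a constraint in a prefix-free code, token by token, with $2$ bits per token and at most $D+2$ bits per probe. This gives:
\begin{itemize}
\item[(d)] for constraints on disjoint blocks that consist of true lengths and probes actually made, the entropies sum to at most $2(\lambda+1)n+\lambda nD(D+2)\le\Delta n'$.
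\end{itemize}
Given the keys before $B$, a tuple of keys for $B$ \emph{satisfies} a constraint if it produces segments with the listed lengths and answers.

\medskip\noindent\textbf{The potential.}
For blocks $B\subset R$, let $\sigma(B,R)$ be the constraint on $B$ formed by its true lengths and all probes into $B$ made by steps of $R$ after $B$. Induction over these steps shows:
\begin{itemize}
\item[($*$)] $X_{-B}$ and $\sigma(B,R)$ determine every segment outside $B$, up to the end of $R$.
\end{itemize}
Define
\[
\Phi(B,R)=H\big(\sigma(B,R)\mid X_{-B}\big)+H\big(\sigma(B,R)\mid X_{-B},S_B\big).
\]
For $i<j$, let $\Phi_{i,j}$ be $1/n'$ times the sum of $\Phi(B,R)$ over all pairs $B\subset R$ of levels $i$ and $j$.

Fix $X_{-B}$ and the lengths in $B$. The successive probes into $B$ then follow a path in a binary tree. The weights $s_{v'}/s_v$ of the two answers to a probe sum to one, so the numbers $2^{-\text{total price}}$ of the possible paths sum to at most one. By Gibbs' inequality, $H(\sigma(B,R)\mid X_{-B})$ is at most $\sum_{t\in B}H(T_t)$ plus the expected price of these probes. Each probe is counted by at most one pair $B\subset R$ of consecutive levels. Hence (a) and (c) give
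\begin{equation}\label{eq:base}
\sum_{j=0}^{J-1}\Phi_{j,j+1}\le 2J\log\Delta+4\lambda\log s.
\end{equation}

\medskip\noindent\textbf{Joining two ranges of levels.}
Fix levels $i-r<i<i+r$ in $\{0,\dots,J\}$, and consider blocks $C\subset B\subset R$ at these levels. Put $m=|C|$ and $k=\Lambda^r$. We use the following notation:
\begin{itemize}
\item $\sigma=\sigma(B,R)$, and $\tau_C$ is its restriction to $C$;
\item $O_C$ consists of the keys before $C$ and the keys after $B$;
\item $S_C^+$ is the multiset of keys from the start of $C$ to the end of $B$;
\item $G_C\subseteq U^m$ is the set of tuples that satisfy $\tau_C$, given the keys before $C$;
\item $\pi_C=|G_C|/|U|^m$, and $\pi_C^\circ$ is the fraction of the rearrangements of $X_C$ that lie in $G_C$.
\end{itemize}

The constraint $\sigma(C,R)$ is determined by $\sigma(C,B)$ and $\tau_C$. Fix $X_{-C}$ and $\sigma(C,B)$. By ($*$), this fixes all segments outside $C$ up to the end of $B$, and it also fixes the lengths in $C$. Suppose two choices of $X_C$ consistent with this give different values of $\tau_C$. Their runs after $B$ agree until some probe into $C$ gets different answers, so no tuple satisfies both values. Thus the numbers $\pi_C$ of the possible values of $\tau_C$ sum to at most one. If $S_C$ is fixed as well, so do the numbers $\pi_C^\circ$. Gibbs' inequality, applied to each of the two entropies, gives
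\begin{equation}\label{eq:sub}
\Phi(C,R)\le\Phi(C,B)+\E\log(1/\pi_C)+\E\log(1/\pi_C^\circ).
\end{equation}

Next we expand $\Phi(B,R)$ by the chain rule, taking the blocks $C\subset B$ in order of time:
\begin{align*}
H(\sigma\mid X_{-B})&=\sum_C I(\sigma;X_C\mid O_C)=\sum_C\Big(\E\log(1/\pi_C)+\E\log|G_C|-H(X_C\mid\sigma,O_C)\Big),\\
H(\sigma\mid X_{-B},S_B)&=\sum_C\Big(I(\sigma;S_C\mid O_C,S_C^+)+I(\sigma;X_C\mid O_C,S_C^+,S_C)\Big).
\end{align*}
Given $O_C,S_C^+,S_C$, the tuple $X_C$ is a uniform arrangement of $S_C$, and $\sigma$ confines it to a fraction $\pi_C^\circ$ of the arrangements. So the last term is at least $\E\log(1/\pi_C^\circ)$. With \eqref{eq:sub} we obtain
\begin{equation}\label{eq:rec}
\sum_{C\subset B}\Phi(C,R)\le\sum_{C\subset B}\Phi(C,B)+\Phi(B,R)-\sum_{C\subset B}\gamma_C,
\end{equation}
where
\[
\gamma_C=\E\log|G_C|-H(X_C\mid\sigma,O_C)+I(\sigma;S_C\mid O_C,S_C^+)\ \ge\ 0.
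\]

\medskip\noindent\textbf{The loss is large.}
Let $t(R)$ be a step in the second half of $R$ with the fewest expected probes. By (b), this number averages at most $2\Delta$ over the blocks $R$. For $B$ in the first half of $R$, let $A_B$ be the set of keys $u$ such that step $t(R)$, run with input $u$, probes $B$ or reports a repeat. The set $A_B$ contains all keys of $B$. By ($*$), it is determined by $X_{-B}$ and $\sigma$. The real key of step $t(R)$ is uniform and independent of the past, so
\[
\E|A_B|/|U|\le\Pr[\text{step $t(R)$ probes }B]+1/n.
\]

Call $C$ \emph{early} if it lies in the first half of $B$ and $B$ lies in the first half of $R$. Early blocks cover $n'/4$ steps. For an early $C$, apply Lemma~\ref{lem:key} conditionally on $O_C$, with $X=X_C$, $\tau=\tau_C$, $G=G_C$, $A=A_B$, and with $Y$ the $N\ge km/2$ later keys of $B$. Take $K=k^{1/4}$. The bound of the lemma is affine in $\alpha$ and $H(\tau)$, so we may average it over $O_C$ and over all early blocks.

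The average of $\alpha$ is at most $2\Delta/(k/2)+1/n\le5\Delta/k$. By (d), the average of $H(\tau_C\mid O_C)$ is at most $4\Delta m$. Since $k\ge\Delta^4$, the average of $\gamma_C/m$ over early blocks is at least
\[
\left(1-\frac{5\Delta}{\sqrt k}\right)\frac{\log k}{4}-3-\frac{10\Delta}{k^{3/4}}\ \ge\ \frac{3\log k}{16}-4\ \ge\ \frac{\log k}{8}=\frac{r\log\Delta}{2}.
\]
Summing \eqref{eq:rec} over $B$ now gives
\begin{equation}\label{eq:loss}
\Phi_{i-r,i+r}\le\Phi_{i-r,i}+\Phi_{i,i+r}-\frac r8\log\Delta.
\end{equation}

\medskip\noindent\textbf{Summing the losses.}
Apply \eqref{eq:loss} at every node of the dyadic subdivision of $[0,J]$. Each of the $\log J$ values $r=1,2,4,\dots,J/2$ occurs $J/(2r)$ times. By \eqref{eq:base},
\[
0\le\Phi_{0,J}\le2J\log\Delta+4\lambda\log s-\frac{J\log\Delta}{16}\log J.
\]
The choice of $J$ gives $J\log\Delta\ge(\log n)/8$. As $\log\Delta\le7\log D$, it also gives $\log J\ge\log(\log n/\log D)-6>32$. Therefore
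\[
\lambda\log s\ge\frac{J\log\Delta}{64}(\log J-32)\ge\frac{\log n}{512}\left(\log\frac{\log n}{\log D}-38\right).\qedhere
\]
\end{proof}

\section{Discussion}

A tree does not need to search its context in order to use it as a random-access memory. At polynomial size and polylogarithmic depth it can keep an index in its own text for $O(\log\log n)$ tokens per step, and in the online setting no format of chain-of-thought does better. Depth helps very little: even depth $2^{\sqrt{\log n}}$ leaves the overhead at $\Theta(\log\log n)$. The overhead becomes constant only when the tree may inspect a polynomial number of positions, as attention does.

Several questions remain. We do not know the optimal overhead at depth $O(\log n)$, where Theorem~\ref{thm:lower} applies but our construction does not. Our hash functions are not explicit, and our embedding has large dimension. The lower bound assumes that the answers are always correct and that inputs arrive one at a time. We do not know whether Corollary~\ref{cor:prompt} is optimal.

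\appendix
\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

If an event has probability $\theta$ under $P$ and $\beta$ under $Q$, then for every $M\ge1$,
\begin{equation}\label{eq:dv}
\KL(P\,\|\,Q)\ge\theta\log M-\log\big(1+(M-1)\beta\big).
\end{equation}
This is the variational inequality $\KL(P\|Q)\ge\E_Pf-\log\E_Q2^f$, with $f$ equal to $\log M$ on the event and $0$ elsewhere.

Let $Z$ be $X$ with its entries permuted by an independent uniform permutation. Let $P_\sigma$ be the law of $Z$ given $\sigma$. Let $Q_\tau$ be the law of a uniform element of $G$, permuted in the same way. Let $p_i$ and $q_i$ be the conditional laws of entry $i$ under $P_\sigma$ and $Q_\tau$, given that the earlier entries equal $Z_{<i}$. By data processing and the chain rule,
\begin{equation}\label{eq:first}
\E\log|G|-H(X\mid\sigma)\ge\E\,\KL(P_\sigma\|Q_\tau)=\sum_{i=1}^m\E\,\KL(p_i\|q_i).
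\end{equation}
Given $S$ and $S^+$, the tuple $Z$ is a uniform arrangement of $S$, independent of $\sigma$. Hence
\begin{equation}\label{eq:second}
I(\sigma;S\mid S^+)=I(\sigma;Z\mid S^+)=\sum_{i=1}^mI(\sigma;Z_i\mid Z_{<i},S^+).
\end{equation}
Define $E_i=\{u:q_i(u)\ge K/|U|\}$ and $\theta_i=\Pr[Z_i\in E_i]$. The set $E_i$ is a function of $(\tau,Z_{<i})$ and has at most $|U|/K$ elements. We show that term $i$ of \eqref{eq:first} is large if $\theta_i$ is small, and term $i$ of \eqref{eq:second} is large otherwise.

With probability at least $1-K^2\alpha$ we have $|A|\le|U|/K^2$, and then $q_i(A\setminus E_i)\le1/K$. In that case apply \eqref{eq:dv} to $A\setminus E_i$ with $M=K$. Since $p_i(A)=1$, taking expectations gives
\begin{equation}\label{eq:light}
\E\,\KL(p_i\|q_i)\ge(1-K^2\alpha-\theta_i)\log K-1.
\end{equation}

Now let $Z'$ be a fresh uniform draw from the multiset $S^+$ with $Z_{<i}$ removed. Given $(Z_{<i},S^+)$, it has the same law as $Z_i$ and is independent of $\sigma$. So term $i$ of \eqref{eq:second} is the divergence between the laws of $(\sigma,Z_{<i},S^+,Z_i)$ and $(\sigma,Z_{<i},S^+,Z')$. By \eqref{eq:dv}, it is at least $\theta_i\log K-\log(1+K\beta_i)$, where
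\[
\beta_i=\Pr[Z'\in E_i]\le\frac1N\Big(m+\sum_{j=1}^N\Pr[Y_j\in E_i]\Big).
\]
Apply \eqref{eq:dv} with $M=2$ to the joint law of $Y_j$ and $(\tau,Z)$ and the product of their marginals. This gives $\Pr[Y_j\in E_i]\le I(Y_j;\tau,Z)+2/K$. The entries $Y_j$ are independent of each other and of $Z$, so
\[
\sum_jI(Y_j;\tau,Z)\le I(Y;\tau,Z)\le H(\tau).
\]
Put $z=K(m+H(\tau))/N$. Then $K\beta_i\le2+z$, and since $\log(3+z)\le2+z$,
\begin{equation}\label{eq:heavy}
I(\sigma;Z_i\mid Z_{<i},S^+)\ge\theta_i\log K-2-z.
\end{equation}
Add \eqref{eq:light} and \eqref{eq:heavy}, and sum over $i$. \qed

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:prompt}}\label{app:upper}

Let $b=\lceil\log n\rceil$. Let $F$ be the largest power of two with $F^{15}\le D$, and let $J=\lceil2\log n/\log F\rceil$. For large $n$,
\[
b^6\le F\le n,\qquad J\le b,\qquad n^2\le F^J\le n^3.
\]
A \emph{digit} is an element of $\{0,\dots,F-1\}$, so a word has $O(J)$ digits. For every integer $\ell$ with $J\le\ell\le J^2$, we construct a tree with
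\begin{equation}\label{eq:goal}
\text{size }F^{O(\ell)},\qquad\text{depth at most }F^{15},\qquad\text{overhead }O\Big(1+\frac{J\log J}{\ell}\Big).
\end{equation}

\subsubsection*{Programs}

We describe the tree as a \emph{program}. It has a state of $O(\ell)$ digits, on which it may compute any fixed function. It reads the text by \emph{scans}. A scan takes a list of at most $F^{14}$ pairs (position, yes/no question), determined by the state, and returns the first pair whose answer is yes, if any. The program makes $O(\ell)$ scans per generated token. Every token other than an input or output holds the current state, its own position and a payload of $O(\ell)$ digits. The text will have polynomial length, so a position takes $O(J)$ digits.

\begin{lemma}\label{lem:program}
A program is an ARDT of size and vocabulary size $F^{O(\ell)}$ and depth at most $F^{15}$.
\end{lemma}
\begin{proof}
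The tree first reads the last three tokens bit by bit. They reveal the state, the position and any new input, or show that the run is just starting. Below this point every position is at a known distance from the end. A scan is a chain of at most $F^{14}$ nodes, and it multiplies the number of leaves by at most $F^{14}+1$. The depth is $O(\ell F^{14})\le F^{15}$.
\end{proof}

One scan reads one digit, so a program can copy a payload in one token. By concatenating lists, one scan also finds the first true statement in a list of statements, if each is a disjunction of questions.

A program can keep a \emph{slow memory} of $O(b)$-bit words at a cost of $O(b)$ tokens per access. It stores a binary trie in which each node is a token holding the positions of its children. A write appends a new copy of one path, and the state remembers the root. We use slow memory only to lay out tables.

A \emph{bundle} consists of at most $p$ payloads that all carry the same $O(b)$-bit \emph{label}. The next lemma lets a scan find a bundle from its label, without reading a pointer.

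\begin{lemma}\label{lem:place}
Let $m\le n^{O(1)}$. One can assign to each label a list of $O(b^2)$ slots out of $8m$ so that the following holds. Given at most $m$ bundles with distinct labels, presented one by one as linked lists in the text, a program can copy each into a separate slot from its list, using $O(mp+mb^3)$ tokens. The slots form a final stretch of text in which their positions are fixed, and unused places are blank.
\end{lemma}
\begin{proof}
Let $K_0$ be the power of two in $[m,2m)$. For each $K=K_0,K_0/2,\dots,1$, create a stage of $2K$ slots. Suppose there are $2^q$ possible labels, and give each label $q+5$ independent uniform slots in the stage. Let $z=\lfloor K/2\rfloor+1$. The probability that some $z$ labels have all their slots inside some set of $K$ slots is at most $2^{qz}2^{2K}2^{-(q+5)z}<1$. Fix lists for which this does not happen.

Each label takes its first unoccupied slot, trying the stages in order. If at most $K$ labels reach stage $K$, then at most $K$ of its slots are ever occupied, so at most $\lfloor K/2\rfloor$ labels move on. Thus every label is placed. This takes $O(b^2)$ accesses to slow memory per label. Finally, go through the slots in order. For each, look up its bundle and copy it, padding both operations to fixed lengths.
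\end{proof}

\subsubsection*{Records and tables}

We call the addresses of the RAM \emph{keys}. The program works in \emph{rounds}, numbered from $0$ to $F^J-1$. It stops if the rounds run out, and we will show that they do not. A round has a fixed constant number of tokens. One of them is a \emph{record}, which is either blank or contains a key, a value, a height and a seed. Two other positions hold an output and the next input if the round ends a RAM step, and ordinary tokens if it does not.

A \emph{block of level $j$} is an aligned interval of $F^j$ rounds. It \emph{contains} a key if one of its records has that key. The \emph{home} of key $x$ in round $t$ is the largest block that includes $t$ and has no record of $x$ before $t$. The height of a record is the level of its home. A record in a block $W$ is a \emph{leader} of $W$ if its home includes all of $W$. Thus the leaders of $W$ are exactly the first records in $W$ of the keys that $W$ contains.

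Let $c=2\kappa+7$. Seeds range from $0$ to $cJF$. A record with seed $0$ is \emph{plain}, and the others are \emph{hashed}. The \emph{type} of a hashed record is its height and seed. There are at most $F^2$ types. The program uses two families of fixed functions on keys, which we choose below:
\begin{itemize}
\item a \emph{hash} $h_{V,a}$ with $2J+3$ output digits, for each block $V$ and seed $a\ge1$;
\item a \emph{fingerprint} $\phi_W$ with $5$ output digits, for each block $W$.
\end{itemize}
The hash of a record with key $x$, home $V$ and seed $a$ is $h_{V,a}(x)$. Its \emph{name at level $j$} is its type together with the first $j+3$ digits of its hash. We will maintain two invariants:
\begin{itemize}
\item[(I1)] the hashed leaders of a block of level $j$ have distinct names at level $j$;
\item[(I2)] a block of level $1$ has at most one plain record.
\end{itemize}

Let $\nu(j)$ be the largest power of two that divides $j$, and put $j^-=j-\nu(j)$. When a block $W$ of level $j\ge1$ ends, the program writes its \emph{table}, after the tables of its children. For each hashed leader, with key $x$, the table has an \emph{entry} of $O(\nu(j))$ digits that holds:
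\begin{itemize}
\item its type, and digits $j,\dots,j+\nu(j)+2$ of its hash;
\item $\phi_{W'}(x)$ for the blocks $W'\supseteq W$ of levels $j,\dots,\min(J,j+\nu(j)-1)$;
\item the index, within $W$, of the block of level $j^-$ in which the record lies.
\end{itemize}

Entries whose hashes have the same first $j-1$ digits $u$ form \emph{page $u$}. By (I1), a page has at most $F^2\cdot F^4$ entries. We split it into bundles of $F$ entries, the last possibly smaller, labeled by $u$ and a serial number at most $F^5$. There are at most $2F^{j-1}$ bundles in the table. A payload holds $\lfloor\ell/\nu(j)\rfloor$ entries, so we can take $p=O(F\nu(j)/\ell)$ with $p\le F$. The bundles are placed by Lemma~\ref{lem:place}.

Page $u$ now lies within a set of $F^5\cdot O(b^2)\cdot F\le F^7$ positions that depends only on $u$ and the position of the table. Each payload carries its label. So the statement ``$W$ has an entry with this name'' is a disjunction of at most $F^7$ questions. This remains true if we also prescribe some digits of the entry. In particular, one scan reads any digit of an entry whose name is known.

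Each plain leader forms a one-payload bundle that is labeled by its key and holds its height. By (I2) there are at most $F^{j-1}$ of these. They are placed by a second use of Lemma~\ref{lem:place}.

\begin{lemma}\label{lem:table}
Assume (I1) and (I2). A table of level $j$ can be written in $O(F^j\mu(j)/\ell)$ tokens, where $\mu(j)=J$ if $j$ is a power of two and $\mu(j)=\nu(j)$ otherwise.
\end{lemma}
\begin{proof}
For $j=1$, read the $F$ records in full. For $j\ge2$, the leaders of $W$ are the leaders of its children that have height at least $j$. Go through the pages $u$ in order. There are at most $F\cdot F^2\cdot F^3$ pairs consisting of a child and a name at level $j-1$ with height at least $j$ and hash prefix $u$. One scan finds the next such pair that is present.

To form the entry of this leader, follow its stored indices through the levels $j-1,(j-1)^-,\dots$ until reaching $j^-$. The indices have $1,2,4,\dots,\nu(j)/2$ digits, and none is needed if $\nu(j)=1$. In each block visited, the record is a leader, and its name is a truncation of the name we hold. So the descent takes $O(\nu(j))$ scans.

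If $j^->0$, then $\nu(j^-)\ge2\nu(j)$, so $j^-+\nu(j^-)\ge j+\nu(j)$. The entry at level $j^-$ then contains all hash digits and fingerprints needed, and we read them in $O(\nu(j))$ scans. If $j^-=0$, we have reached the record, and we read its key in $O(J)$ scans.

This takes $O(F^j\mu(j))$ scans in total. Entries are collected in the state, and written out as linked payloads whenever a payload or a bundle is complete. The plain leaders are found by reading the $O(F^{j-1})$ plain slots of the children. Reading these slots and placing all bundles costs $O(F^j\nu(j)/\ell+F^{j-1}b^3)$ tokens, and $b^3\ell\le F$.
\end{proof}

We pad each construction so that its length and the places of its slots depend only on $j$. Then the position of every record and every slot is fixed in advance, as the scans above require. Since $\sum_{j\le J}\mu(j)=O(J\log J)$, a run of $T$ rounds has
\begin{equation}\label{eq:tokens}
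O\big(T(1+J\log J/\ell)\big)
\end{equation}
tokens. A RAM step with key $x$ consists of a \emph{lookup}, which finds the last record of $x$, followed by an \emph{insertion} of a new record of $x$. It remains to perform $n$ of each in $O(n)$ rounds.

\subsubsection*{Insertions}

Divide the nonzero seeds into $F$ groups of $cJ$ seeds. An insertion makes \emph{attempts} with groups $g=1,\dots,F$, one per round, until one succeeds.

Consider an attempt in round $t$. The lookup has found the last record of $x$, if any, so the home $V$ is known. The rounds of $V$ before $t$ split into at most $FJ$ maximal blocks. A seed $a$ is \emph{free} if none of these blocks, of level $j$ say, has a leader with home $V$ and seed $a$ whose hash agrees with $h_{V,a}(x)$ on the first $j+3$ digits. One scan tests this. If some seed of the group is free, the attempt writes the record with the first such seed. Otherwise it fails and writes a blank. After $F$ failures, the next round writes a plain record, which we count as a successful attempt with $g=0$.

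A plain record follows $F$ blanks, so (I2) holds. For (I1), take two hashed leaders of a block of level $j$ with the same type. They have the same home. When the later one was written, the earlier one was a leader of one of the tested blocks, of some level $j'<j$. So their hashes differ within the first $j'+3$ digits.

\begin{lemma}\label{lem:insert}
The hashes can be fixed so that every run, whatever its inputs and the durations of its lookups, makes at most $2n$ attempts.
\end{lemma}
\begin{proof}
A \emph{script} is a list of $k$ attempts, each given by a round, a key and a group $g\in\{0,\dots,F\}$, with increasing rounds. There are at most $n^{(2\kappa+5)k}$ scripts of length $k$. A script and the hashes determine the home and outcome of every attempt. Call an attempt \emph{new} if no earlier attempt has the same home, key and group.

Choose all hash values independently and uniformly. Fix a script, and reveal $h_{V,a}(x)$ only when an attempt tries it. In a new attempt with $g\ge1$, the values tried are still unrevealed. Given the past, each seed is therefore not free with probability at most $FJ\cdot F^{-3}\le1/F$, independently of the other seeds. So the attempt fails with probability at most $F^{-cJ}\le n^{-2c}$.

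The probability that at least $k/2$ attempts are new and fail is thus at most $2^kn^{-ck}$. Summing over all scripts gives at most $\sum_{k\ge1}(2/n^2)^k<1$. Fix hashes for which this happens in no script.

The attempts of a run form a script, and all of them are new. Indeed, attempts of the same insertion have different groups. Suppose attempts of different insertions of $x$ occur in rounds $t_1<t_2$. A record of $x$ is written in some round of $[t_1,t_2)$, so the home of the second attempt does not include $t_1$, and the homes differ. Hence a run has no more failures than successes, and it has at most $n$ successes.
\end{proof}

\subsubsection*{Lookups}

A block of level $0$ \emph{passes} $x$ if its record has key $x$. A finished block $W$ of level $j\ge1$ passes $x$ if either of the following holds:
\begin{itemize}
\item it has a plain leader with key $x$;
\item for some block $V\supseteq W$ and seed $a\ge1$, it has an entry with the name that $x$ would have with home $V$ and seed $a$, and the fingerprint for $W$ in that entry equals $\phi_W(x)$.
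\end{itemize}
A block that contains $x$ passes $x$. One scan finds the latest passing block in a list of at most $FJ$ blocks.

A lookup splits the rounds before its start into at most $FJ$ maximal blocks. It searches them depth first, from the latest to the earliest, and enters only blocks that pass $x$. It stops at the first record of $x$ that it meets, which is the last one written, and reads its value. If there is none, the value is zero. The search needs no stack, since the starting round and the current block determine what remains to be searched. The lookup makes $J$ scans per round and writes blank records meanwhile.

Call it a \emph{false pass} when the search enters a block that does not contain $x$. At most $J$ entered blocks contain $x$. Each entered block costs one scan on entering and one on leaving. So a lookup with $z$ false passes takes $O(J+z)$ scans and $O(1+z/J)$ rounds.

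\begin{lemma}\label{lem:lookup}
Given the hashes, the fingerprints can be fixed so that every run has fewer than $cJn$ false passes.
\end{lemma}
\begin{proof}
Fix the sequence of $n$ keys. The values play no part in the timing. Choose all fingerprint values independently and uniformly. Say that a scan \emph{examines} the blocks of its list up to the first one that passes, or all of them if none does. Reveal $\phi_W(x)$ when a record of $x$ is written in $W$, or when $W$ is examined in a lookup of $x$.

Suppose a lookup of $x$ examines a block $W$ that does not contain $x$. Then $W$ lies after the previous record of $x$ and before the next one. So the pair $(x,W)$ is examined only once in the run, and $\phi_W(x)$ is still unrevealed. By (I1), it is compared with at most one entry of each type. A false pass therefore has conditional probability at most $F^2/F^5=F^{-3}$.

Let $z=cJn$. Each lookup examines at most $FJ$ maximal blocks and at most $F$ children of each entered block. So at most $2FJn+Fz\le2Fz$ blocks are examined up to the $z$-th false pass. The probability that there are $z$ false passes is at most
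\[
\binom{2Fz}{z}F^{-3z}\le(2e/F^2)^z\le F^{-z}\le n^{-2cn}.
\]
There are at most $n^{2\kappa n}$ key sequences and $c>\kappa$, so some choice of fingerprints works for all of them.
\end{proof}

\subsubsection*{Conclusion}

By Lemmas~\ref{lem:insert} and~\ref{lem:lookup}, every run uses $O(n)$ rounds. This is less than $n^2\le F^J$, so the rounds do not run out. Lemma~\ref{lem:program} and \eqref{eq:tokens} now give \eqref{eq:goal}, with context length equal to the maximal length of the text.

Write the bound on size and vocabulary size as $F^{c_1\ell}$ with $c_1\ge1$. Put $c_0=3c_1$ and
\[
\ell=\min\left(J^2,\ \left\lfloor\frac{\log s}{c_1\log F}\right\rfloor\right).
\]
Since $F^J\le n^3$ and $s\ge n^{c_0}$, we have $\ell\ge J$. The size and the vocabulary size are at most $s$, and one embedding coordinate per internal node suffices. Finally,
\[
1+\frac{J\log J}{\ell}=O\left(1+\frac{\log n}{\log s}\log J\right),\qquad\log J=\log\frac{\log n}{\log D}+O(1).
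\]
This proves Theorem~\ref{thm:upper}.

For Corollary~\ref{cor:prompt}, the program starts when the last token is a prompt token. It takes its first $m$ inputs from the known prompt positions, at $O(J)$ scans each, and uses zero for later inputs. It suppresses the intermediate outputs, pads the run to a fixed length and emits the last output. Take $s=n^{c_0}$, and $D=\log^{100}n$ or $D=n^{\min(\varepsilon,1)}$. \qed

\end{document}
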